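# A short proof that a neural net is determined by its output

Claude

*Autonomous unpublished manuscript*

## Introduction.

A feed-forward neural net computes a function by alternating affine maps with a fixed nonlinearity, here $\sigma(x)=\tanh(x/2)$. Neuron $j$ of layer $\ell$ receives the values $x_k^{\ell-1}$ from the layer below and returns

$$x_j^\ell=\sigma(y_j^\ell),\qquad\text{where}\qquad y_j^\ell=\sum_k\omega_{jk}^\ell\,x_k^{\ell-1}+\theta_j^\ell . \tag{1}$$

The output is unchanged if we renumber the neurons of a hidden layer. Since $\sigma$ is odd, it is also unchanged if we reverse the signs of the threshold and of all the weights attached to one hidden neuron. Fefferman [F] proved that, *under explicit generic conditions, the output determines the depth, the widths, the weights and the thresholds, up to these two operations.* This paper gives a short proof of his theorem, using only basic facts about meromorphic functions and the pigeonhole principle. The proof works under weaker hypotheses than his.

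Here is the plan. We restrict the input to a line and continue the functions (1) to complex values of the input $t$. The $y_j^1$ are affine, so they have a pole at $t=\infty$. The property of having a pole then passes from each layer to the next, by the following statement, which we call the Pole Lemma.

(2) If $f_1,\dots,f_n$ are meromorphic, real on the real axis and distinct up to sign, and each has a pole, then every non-trivial linear combination of $\sigma(f_1),\dots,\sigma(f_n)$ has a pole.

In particular, $1,\sigma(f_1),\dots,\sigma(f_n)$ are linearly independent. Given two nets with the same output, we may therefore compare coefficients, starting at the output and working down. This proves the theorem.

The only difficulty in (2) is that poles might cancel. To rule this out, we work near a pole $p$, let $f_1$ be the function that grows fastest there, and look at the points near $p$ where $f_1=\pi i m$, with $m\equiv1$ modulo a suitable even number. These points are poles of $\sigma(f_1)$. If all of them cancel, then some other $f_j/\pi i$ is an integer at infinitely many pairs $m$, $m+d$, with $d$ fixed. The differences of these integers converge, so they are eventually constant. This forces $f_j=0$ or $f_j=\pm f_1$, both of which are excluded.

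We turn to earlier work. For one hidden layer, uniqueness was derived from linear independence by Sussmann [Su] and by Albertini, Sontag and Maillot [ASM]. From [F] we take the idea of continuing a deep net analytically, and the observation that the poles of one layer accumulate at those of the layer below. Vlačić and Bölcskei [VB2] reduced uniqueness for deep nets to linear independence by merging the two nets, and Section IV follows that idea. In [VB1] they proved uniqueness for $\tanh$ without Fefferman's generic conditions, allowing also connections that skip layers, and other nonlinearities. Thus the weaker hypotheses used below are theirs, and we do not treat their wider setting. Further independence results for neurons appear in Zhang [Z].

Recently Grohs and Trödler [GT] used a "private-poles lemma" to show that the map from parameters to outputs has full rank under the same hypotheses; for uniqueness they rely on [VB1]. We have not compared the proof of their lemma with Section II, and we claim no priority for the existence of unshared poles. The device of combining the pigeonhole principle with differences of an integer-valued Puiseux series comes from the proofs of the irreducibility theorem by Hilbert [H] and Dörge [D].

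Our contribution is the brevity of the whole argument. The proof in [F] reads the net off the singular set of its output. It needs the iterated accumulation points of that set, Weyl's equidistribution theorem, a decomposition of unions of approximate arithmetic progressions, and a second induction to fix the signs. The proof in [VB1], the other one known to us, develops a calculus of network modifications, reduces the problem to nets with zero output, and analyzes the singularities of those nets. We need none of these steps, because we never describe the singular set. All we carry from one layer to the next is that its functions have poles and are distinct up to sign. No result of the papers cited is used below.

## I. Statement of the Theorem.

### A. Definitions.

A *neural net* $\mathcal N$ of *depth* $L\ge1$ is given by positive integers $D_0,\dots,D_L$, real *weights* $\omega_{jk}^\ell$ and real *thresholds* $\theta_j^\ell$, where $1\le\ell\le L$, $1\le j\le D_\ell$, $1\le k\le D_{\ell-1}$. It defines functions of $t\in\mathbb R^{D_0}$ by

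$$x_k^0=t_k,\qquad y_j^\ell=\sum_{k=1}^{D_{\ell-1}}\omega_{jk}^\ell\,x_k^{\ell-1}+\theta_j^\ell,\qquad x_j^\ell=\sigma(y_j^\ell). \tag{1}$$

Its *output* is the map $(x_1^L,\dots,x_{D_L}^L)\colon\mathbb R^{D_0}\to\mathbb R^{D_L}$. The layers $1\le\ell<L$ are called *hidden*. We write $\omega_j^\ell$ for the row $(\omega_{jk}^\ell)_k$. Objects belonging to a second net $\widetilde{\mathcal N}$ carry a tilde.

Two nets are *isomorphic* if $L=\widetilde L$, $D_\ell=\widetilde D_\ell$ for all $\ell$, and

$$\widetilde\omega_{jk}^\ell=\varepsilon_j^\ell\,\omega^\ell_{(\gamma_\ell j)(\gamma_{\ell-1}k)}\,\varepsilon_k^{\ell-1},\qquad \widetilde\theta_j^\ell=\varepsilon_j^\ell\,\theta^\ell_{\gamma_\ell j} \tag{2}$$

for some permutations $\gamma_\ell$ of $\{1,\dots,D_\ell\}$ and signs $\varepsilon_j^\ell=\pm1$. For $\ell=0$ and $\ell=L$ we require $\gamma_\ell$ to be the identity and $\varepsilon_j^\ell=1$.

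Vectors or functions $u_1,\dots,u_n$ are *distinct up to sign* if $u_j\ne\pm u_{j'}$ whenever $j\neq j'$. We call a net *reduced* if every hidden layer $\ell$ has the following properties.

(3) $\omega_j^\ell\ne0$ for each $j$.

(4) The vectors $(\omega_j^\ell,\theta_j^\ell)$, $1\le j\le D_\ell$, are distinct up to sign.

(5) For each $k$, $1\le k\le D_\ell$, there is a $j$ with $\omega_{jk}^{\ell+1}\ne0$.

### B. The Uniqueness Theorem.

(1) **Uniqueness Theorem.** *Two reduced neural nets with the same output are isomorphic.*

This contains the main theorem of [F]. The hypotheses there require that all weights be non-zero and that, for $j\ne j'$, the ratio $\omega_{jk}^\ell/\omega_{j'k}^\ell$ not be a fraction with denominator at most $100D_\ell^2$. The first requirement gives (A.3) and (A.5). The second excludes the ratios $\pm1$, and so gives (A.4). The theorem is also stated in [F] for nets normalized by $0<\theta_1^\ell<\dots<\theta_{D_\ell}^\ell$ in each hidden layer, with the conclusion that the nets are identical. This follows too, since (A.2) then forces every sign to be $+1$ and every permutation to be the identity.

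It suffices to prove (1) when $D_0=1$. Indeed, let $W\subset\mathbb R^{D_0}$ be the finite set consisting of $0$ and all the rows $\pm\omega_j^1$, $\pm\widetilde\omega_j^1$. By avoiding finitely many hyperplanes, choose $v\in\mathbb R^{D_0}$ so that $w\mapsto w\cdot v$ is one-to-one on $W$. In both nets, replace each first-layer row $w$ by the number $w\cdot v$. The new nets have one input and are still reduced. They have the same output, namely the old output evaluated at $tv$, $t\in\mathbb R$. If they are isomorphic, then (A.2) gives $\widetilde\omega_j^1\cdot v=(\varepsilon_j^1\omega^1_{\gamma_1j})\cdot v$, and hence $\widetilde\omega_j^1=\varepsilon_j^1\omega^1_{\gamma_1j}$. No other parameter was changed, so the original nets are isomorphic.

*From now on, $D_0=1$.*

## II. Poles That Do Not Cancel.

### A. Preliminaries.

By a *region* we mean a connected open subset of the Riemann sphere that contains $\mathbb R$. A meromorphic function on a region is called *real* if its values on $\mathbb R$ are finite and real. By the identity theorem, two meromorphic functions on a region are equal as soon as they agree on $\mathbb R$, or near one point.

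The poles of $\sigma(x)=(e^x-1)/(e^x+1)$ are the odd multiples of $\pi i$. We will use the following remark.

(1) Let $f_1,\dots,f_n$ be real meromorphic functions on a region $\Omega$, and let $P$ be the set of all their poles. Then $\Omega\setminus P$ is a region, and the $\sigma(f_j)$ are real meromorphic functions on it.

In fact, $P$ misses $\mathbb R$ and has no accumulation point in $\Omega$, and removing such a set leaves $\Omega$ open and connected. On $\Omega\setminus P$ the functions $e^{f_j}\pm1$ are holomorphic, and $e^{f_j}+1>0$ on $\mathbb R$.

### B. The Pole Lemma.

**Pole Lemma.** *Let $f_1,\dots,f_n$ be real meromorphic functions on a region $\Omega$. Assume that they are distinct up to sign, and that each has a pole in $\Omega$. Let $c_0,\dots,c_n$ be constants, with $c_1,\dots,c_n$ not all zero. Then the poles of*

$$F=c_0+c_1\sigma(f_1)+\dots+c_n\sigma(f_n)$$

*accumulate at some point of $\Omega$. In particular, $1,\sigma(f_1),\dots,\sigma(f_n)$ are linearly independent as functions on $\mathbb R$.*

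PROOF. After discarding terms, we may assume that $c_1,\dots,c_n$ are all non-zero. Let $p$ be a pole of one of the $f_j$, and let $N\ge1$ be the highest order of pole that any $f_j$ has at $p$. Renumber so that $f_1$ has a pole of order $N$ at $p$, with leading coefficient of the largest absolute value. Choose a local coordinate $z$, vanishing at $p$, in which $f_1=\pi i\,z^{-N}$. Near $p$ we then have Laurent expansions

$$f_j=\pi i\Big(r_j\,z^{-N}+\sum_{k>-N}a_{jk}\,z^k\Big),\qquad |r_j|\le1 . \tag{1}$$

For large real $s$, let $t(s)$ be the point with coordinate $z=s^{-1/N}>0$. Thus $t(s)\to p$ as $s\to\infty$, and $f_j(t(s))=\pi i\,g_j(s)$, where

$$g_1(s)=s,\qquad g_j(s)=r_j\,s+\sum_{k>-N}a_{jk}\,s^{-k/N}. \tag{2}$$

Fix an even integer $Q>0$ such that $Qr_j\in\mathbb Z$ for every $j$ for which $r_j$ is rational.

Suppose that the poles of $F$ do not accumulate at $p$. Each large integer $m\equiv1 \pmod Q$ is odd, so $t(m)$ is a pole of $\sigma(f_1)$. It is not a pole of $F$, so it must be a pole of $\sigma(f_j)$ for some $j=j(m)\in\{2,\dots,n\}$, and then $g_j(m)\in\mathbb Z$. (If $n=1$, this is already a contradiction.) Among any $n$ consecutive such $m$, two have the same $j(m)$, and these two differ by less than $nQ$. Hence we can fix $j\ge2$ and an integer $d>0$ such that

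(3) $g_j(m)$ and $g_j(m+d)$ are both integers, for infinitely many positive $m\equiv1\pmod Q$.

We claim that $a_{jk}=0$ for all $k\ne0$. If not, take the least $k\neq0$ with $a_{jk}\ne0$. Differentiating (2) gives $g_j'(s)=r_j+b\,s^{-\alpha}(1+o(1))$, where $b=-ka_{jk}/N\ne0$ and $\alpha=1+k/N>0$. Integrating from $m$ to $m+d$, we get

$$g_j(m+d)-g_j(m)=r_jd+bd\,m^{-\alpha}(1+o(1)).$$

The right-hand side tends to $r_jd$, but differs from $r_jd$ for all large $m$. This contradicts (3), because a convergent sequence of integers is eventually equal to its limit. The claim follows.

Thus $g_j(s)=r_js+a_{j0}$, and (3) shows that $r_j$ and $a_{j0}$ are rational. By (1), we have

$$f_j=r_jf_1+\pi i\,a_{j0}$$

near $p$, and therefore throughout $\Omega$. Since $f_j$ and $f_1$ are real on $\mathbb R$, it follows that $a_{j0}=0$. Now take any $m$ as in (3). By the choice of $Q$,

$$r_j=g_j(m)-(m-1)\,r_j\in\mathbb Z .$$

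As $|r_j|\le1$, we conclude that $f_j=0$ or $f_j=\pm f_1$. The hypotheses exclude both, so the poles of $F$ accumulate at $p$.

Finally, $F$ is meromorphic on a region by (A.1), and it has a pole there. So it cannot vanish identically on $\mathbb R$. This gives the linear independence. ∎

## III. Continuing the Two Nets.

Fix reduced nets $\mathcal N$ and $\widetilde{\mathcal N}$ with one input, named so that $\widetilde L\le L$. We define regions $\Omega_1\supset\dots\supset\Omega_L$ such that the $y_j^\ell$ and $\widetilde y_j^\ell$ continue to real meromorphic functions on $\Omega_\ell$. (For $\ell>\widetilde L$ there are no $\widetilde y_j^\ell$ to consider.) The $y_j^1$ and $\widetilde y_j^1$ are affine, so we take $\Omega_1$ to be the whole Riemann sphere. Given $\Omega_\ell$, we set

$$\Omega_{\ell+1}=\Omega_\ell\setminus\{\text{poles of the }y_j^\ell\text{ and of the }\widetilde y_j^\ell\}. \tag{1}$$

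By (II.A.1) and (I.A.1), this is a region with the required property.

(2) **Lemma.** *The following statements hold for $1\le\ell\le L$, and so do their analogues for $\widetilde{\mathcal N}$, for $1\le\ell\le\widetilde L$.*

(3) *If $\omega_j^\ell\ne0$, then $y_j^\ell$ has a pole in $\Omega_\ell$.*

(4) *If layer $\ell$ is hidden, then $y_1^\ell,\dots,y_{D_\ell}^\ell$ are distinct up to sign.*

PROOF. We use induction on $\ell$. For $\ell=1$ the pole is at $\infty$, and (4) is (I.A.4).

Assume (3) and (4) for some $\ell<L$. In view of (I.A.3), the Pole Lemma applies to $y_1^\ell,\dots,y_{D_\ell}^\ell$ on $\Omega_\ell$. If $\omega_j^{\ell+1}\neq0$, it shows that the poles of

$$y_j^{\ell+1}=\theta_j^{\ell+1}+\sum_k\omega_{jk}^{\ell+1}\sigma(y_k^\ell)$$

accumulate at a point of $\Omega_\ell$. The set removed in (1) has no accumulation point in $\Omega_\ell$, so some of these poles lie in $\Omega_{\ell+1}$. This is (3) for $\ell+1$.

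The Pole Lemma also shows that $1$ and the $\sigma(y_k^\ell)$ are linearly independent. Hence $y_j^{\ell+1}=\pm y_{j'}^{\ell+1}$ implies $(\omega_j^{\ell+1},\theta_j^{\ell+1})=\pm(\omega_{j'}^{\ell+1},\theta_{j'}^{\ell+1})$, and (I.A.4) gives (4) for $\ell+1$. The same argument applies to $\widetilde{\mathcal N}$. ∎

## IV. Proof of the Theorem.

### A. The Depth.

Assume now that the nets of Section III have the same output. Since $\sigma$ is one-to-one on $\mathbb R$, we have $y_j^L=\widetilde y_j^{\widetilde L}$ for every $j$, first on $\mathbb R$ and then on $\Omega_L$.

Suppose $\widetilde L<L$. Then layer $L-1$ of $\mathcal N$ is hidden, so (I.A.5) gives a $j$ with $\omega_j^L\ne0$. By (III.3), $y_j^L$ has a pole in $\Omega_L$. But $\widetilde y_j^{\widetilde L}$ has none there, by (III.1), since $\Omega_L\subset\Omega_{\widetilde L+1}$. This contradiction shows that $L=\widetilde L$.

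### B. Matching the Layers.

We say that layer $\ell$ is *matched* if $D_\ell=\widetilde D_\ell$ and there are a permutation $\gamma_\ell$ and signs $\varepsilon_j^\ell$ such that

$$\widetilde x_j^\ell=\varepsilon_j^\ell\,x^\ell_{\gamma_\ell j}\quad\text{on }\mathbb R,\qquad 1\le j\le D_\ell . \tag{1}$$

Layers $0$ and $L$ are matched, with the identity permutation and all signs $+1$. For $\ell\ge1$, since $\sigma$ is odd and one-to-one on $\mathbb R$, equation (1) gives

$$\sum_k\widetilde\omega_{jk}^\ell\,\widetilde x_k^{\ell-1}+\widetilde\theta_j^\ell=\varepsilon_j^\ell\Big(\sum_k\omega^\ell_{(\gamma_\ell j)k}\,x_k^{\ell-1}+\theta^\ell_{\gamma_\ell j}\Big),\qquad1\le j\le D_\ell . \tag{2}$$

We show by downward induction that every layer is matched. Assume that layer $\ell$ is matched, with $2\le\ell\le L$. In layer $\ell-1$, call neuron $k$ of $\mathcal N$ and neuron $k'$ of $\widetilde{\mathcal N}$ *partners* if $\widetilde y_{k'}^{\ell-1}=\pm y_k^{\ell-1}$. By (III.4), no neuron has two partners.

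List all the $y_k^{\ell-1}$, together with those $\widetilde y_{k'}^{\ell-1}$ that have no partner, as $f_1,\dots,f_n$. By Lemma III.2 and (I.A.3), these functions satisfy the hypotheses of the Pole Lemma on $\Omega_{\ell-1}$. So $1,\sigma(f_1),\dots,\sigma(f_n)$ are linearly independent.

Each equation (2) becomes a linear relation among these functions once we combine the terms that belong to partners. The term of a neuron without a partner is combined with no other, so its coefficient must vanish in every equation (2). This is ruled out by (I.A.5). Hence every neuron in layer $\ell-1$ of either net has exactly one partner, and layer $\ell-1$ is matched. The induction is complete.

Finally, for each $1\le\ell\le L$, substitute $\widetilde x_k^{\ell-1}=\varepsilon_k^{\ell-1}x^{\ell-1}_{\gamma_{\ell-1}k}$ into (2). The functions $1,x_1^{\ell-1},\dots,x_{D_{\ell-1}}^{\ell-1}$ are linearly independent: we have just seen this for $\ell\ge2$, and for $\ell=1$ they are $1$ and $t$. Comparing coefficients, we obtain

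$$\widetilde\omega_{jk}^\ell\,\varepsilon_k^{\ell-1}=\varepsilon_j^\ell\,\omega^\ell_{(\gamma_\ell j)(\gamma_{\ell-1}k)},\qquad\widetilde\theta_j^\ell=\varepsilon_j^\ell\,\theta^\ell_{\gamma_\ell j}.$$

These are the relations (I.A.2). Thus $\mathcal N$ and $\widetilde{\mathcal N}$ are isomorphic, which proves Theorem I.B.1. ∎
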